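# One Extra Rotary Plane: Open Chains, Closed Chains, and a Short Proof of Frozen Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A rotary spectrum that is fixed for all lengths and addresses needs exactly $m+1$ blocks to match, within a constant factor in amplitude, an $m$-block spectrum chosen for each task. We give a short elementary proof of this theorem of Anonymous (2026). Both lower bounds in our proof come from one telescoping sum over the successive visits of the phase orbit to a small cube. An open chain of visits bounds the task-specific cost. Closing the chain at a Dirichlet return shows that every frozen $m$-block spectrum is too expensive on some boundary task. Necessity therefore needs no interior tasks, bad approximability, geometry of numbers, or randomized construction. The argument also strengthens the conclusion: for each competitive constant, failure occurs below a finite horizon that does not depend on the spectrum.

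## 1 Introduction

With rotary position embeddings (Su et al., 2021), a position-only attention score is a trigonometric sum with one frequency per block. Concentrating attention on one address requires this sum to have large amplitude. Anonymous (2026), called *the source paper* below, showed that freezing the frequencies across tasks costs exactly one block. We ask: *how little is needed to prove this?*

**The existing route.** The source paper plays two kinds of task against each other. Efficiency at interior addresses forces a frozen spectrum to be badly approximable. Minkowski's second theorem then shows that its orbit covers the torus finely. A separation argument finds competitors whose phases surround zero, and these make boundary retrieval expensive. The benchmark costs come from collision counting and a random construction modulo a prime.

**One sum, used twice.** We work directly at the boundary. List the times at which the orbit visits one small cube. Each difference of consecutive times is a competitor, and the first-order parts of the corresponding score gaps telescope. This gives the benchmark lower bound. If the length is an approximate period of the spectrum, one more step brings the chain almost back to its starting phase. The bound then improves by a polynomial factor, which rules out $m$ blocks.

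**What remains.** The polynomial gain absorbs logarithms, so geometric frequencies and a union bound suffice for the boundary benchmark. For sufficiency we keep the source paper's algebraic spectrum and shorten its analysis. Section 2 fixes the model, and Section 3 deduces the theorem from three propositions. Appendices A–C prove them in full, without using any lemma of the source paper.

## 2 The Retrieval Task and Its Cost

**Tasks and scores.** We use the source paper's model. A task consists of a length $n\ge2$, an address $0\le r<n$, and a log-reliability $h\ge\log3$. In particular $h>1$. The competitors are the displacements

$$\mathcal C_{n,r}=\{-r,\dots,n-1-r\}\setminus\{0\}.$$

Write $F_L=\mathcal C_{L+1,0}=\{1,\dots,L\}$ for the boundary case. A spectrum $\theta\in\mathbb R^k$, a query $Q$, and a common unrotated key $K$ produce a $k$-block score

$$s(t)=\sum_{j=1}^k\big[a_j\cos(2\pi\theta_jt)+b_j\sin(2\pi\theta_jt)\big],\qquad A_{\rm coeff}(s)=\sum_j\sqrt{a_j^2+b_j^2}.\tag{1}$$

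The query–key cost is $A_{\rm QK}=\|Q\|_2\|K\|_2/\sqrt{d_{\rm head}}$, where $d_{\rm head}\ge 2k$ is the head width. It satisfies $A_{\rm QK}\ge A_{\rm coeff}$ (Appendix A.1).

**Success and the benchmark.** A score *succeeds* on $\mathcal C$ if

$$Z_{\mathcal C}(s)=\sum_{t\in\mathcal C}e^{s(t)-s(0)}\le e^{-h}.\tag{2}$$

Success forces $s(0)-s(t)\ge h$ for every $t\in\mathcal C$. Let $A_\theta(\mathcal C,h)$ be the infimum of $A_{\rm coeff}$ over successful scores with spectrum $\theta$, with $\inf\emptyset=\infty$. The task-specific oracle cost is

$$A_{{\rm or},m}(n,r,h)=\inf_{\theta\in\mathbb R^m}A_\theta(\mathcal C_{n,r},h).$$

**Notation.** For real vectors, $|x|$ is the maximum norm, and $x\equiv y$ means that $x-y$ has integer coordinates. The *phase* of an integer $t$ is the point of $[0,1)^k$ congruent to $t\theta$. For an integer $G\ge1$, the *$G$-grid* is the partition of $[0,1)^k$ into $G^k$ half-open cubes of side $1/G$.

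## 3 The Exact Number of Frozen Blocks

**Theorem 1** (Frozen reuse; Anonymous, 2026, Theorem 1). *Fix $m\ge1$. Call $k$ sufficient if there are a spectrum $\theta\in\mathbb R^k$, a common unrotated key, and a constant $C_m<\infty$ such that every task $(n,r,h)$ admits a query with*

$$Z_{\mathcal C_{n,r}}\le e^{-h},\qquad A_{\rm QK}\le C_m\,A_{{\rm or},m}(n,r,h).\tag{3}$$

*The least sufficient $k$ is $m+1$.*

### 3.1 What the oracle pays

**Proposition 2** (Oracle bounds). *For every $m\ge1$, every task $(n,r,h)$, and every integer $L\ge1$,*

$$A_{{\rm or},m}(n,r,h)\ge\frac{n^{2/(m+1)}h}{216},\tag{4}$$

$$A_{{\rm or},m}(L+1,0,h)\le4mL^{2/(m+1)}(h+\log L).\tag{5}$$

**Why the slope counts only once.** Suppose a score of amplitude $A$ succeeds on $F_L$. Take times $t_0<\dots<t_M\le t_0+L$ and points $x_i\equiv t_i\theta$, with consecutive points within $\varepsilon$ of each other. Every $t_i-t_{i-1}$ is a competitor. Adding the Taylor expansions of these $M$ gaps gives

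$$Mh\le2\pi A\,|x_M-x_0|+2\pi^2AM\varepsilon^2.\tag{6}$$

The linear term depends only on the endpoints (Lemma 5). If $L\ge G^{m+1}$, some cube of the $G$-grid is visited $G+1$ times, and (6) yields $A\ge G^2h/27$. Appendix B derives (4) from this and gives the explicit score behind (5).

### 3.2 Why $m$ frozen blocks fail at the boundary

An oracle can choose its spectrum so that the given length is not an approximate period. A frozen spectrum must serve every length, including its own approximate periods.

**Proposition 3** (An expensive boundary task). *For every $\theta\in\mathbb R^m$ and every integer $D\ge1$, there is an integer $1\le L\le D^m$ such that, for all $h\ge\log3$,*

$$A_\theta(F_L,h)\ge\frac{(LD)^{2/(m+2)}h}{243}.\tag{7}$$

Dirichlet's pigeonhole argument supplies $L$ with $L\theta$ within $1/D$ of an integer vector. Ending the chain at time $t_0+L$ reduces the endpoint distance in (6) from $1/G$ to $1/D$. Appendix C.1 chooses $G$ to balance the two terms.

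*Proof of necessity in Theorem 1.* Fix $\theta\in\mathbb R^m$ and $D$, and take $L$ from Proposition 3. Since $L\le D^m$, we have

$$(LD)^{m+1}\ge L^{m+2}D,\qquad h+\log L\le h(1+m\log D).$$

Dividing (7) by (5) therefore gives

$$\frac{A_\theta(F_L,h)}{A_{{\rm or},m}(L+1,0,h)}\ \ge\ \frac{D^{2/[(m+1)(m+2)]}}{972\,m\,(1+m\log D)}.\tag{8}$$

The right side tends to infinity with $D$. Every successful query has $A_{\rm QK}\ge A_\theta(F_L,h)$, whatever the key, so no finite constant satisfies (3). A score with fewer blocks is an $m$-block score with some zero coefficients. Thus every $k\le m$ is excluded. □

### 3.3 A frozen spectrum with one more block

**Proposition 4** (Algebraic spectrum). *Let $k\ge1$ and $\theta_j=2^{j/(k+1)}$ for $1\le j\le k$. For every task $(n,r,h)$, the score*

$$s(t)=\frac Ak\sum_{j=1}^k\cos(2\pi\theta_jt),\qquad A=72k^3n^{2/k}\big(h+\log(4k)\big),\tag{9}$$

*succeeds on $\mathcal C_{n,r}$.*

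The $n$ phases are separated at scale $n^{-1/k}$. Rounding them to distinct lattice points bounds the leakage by a geometric series (Appendices C.2–C.3).

*Proof of sufficiency in Theorem 1.* Take $k=m+1$. One key, equal to $(1,0)$ in every block, realizes all the scores (9) with $A_{\rm QK}=A$ (Appendix A.1). By (4) and $h>1$, condition (3) holds with $C_m=216\cdot72\,k^3(1+\log(4k))$. □

## 4 Related Work and Comparison of Proofs

**The earlier proof.** The only previous proof of Theorem 1 known to us is that of Anonymous (2026). The model and the theorem are theirs. We also take three ideas from that paper: averaging Taylor expansions to cancel a gradient, using a slow sine at the boundary, and using equal amplitudes on an algebraic spectrum. Our contribution is the chain of consecutive visits and its closure at a Dirichlet return. The table shows what this replaces.

| Step | Source paper | This paper |
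|---|---|---|
| Oracle lower bound | Cubes sliced along the gradient; collision counting (B.1–B.2) | Open chain in (6) |
| Boundary oracle | Random frequencies modulo a prime; Gaussian sum estimates (B.4) | Geometric frequencies; union bound |
| Interior oracle | Used to force bad approximability (B.4, C.1) | Not needed |
| Frozen obstruction | Minkowski's second theorem; forward covering; convex enclosure (C.2–C.3) | Closed chain in (6) |
| Frozen construction | Field norm; Parseval; ball packing (C.1, C.4) | Field norm; rounding |

**Recurrence in rotary attention.** Du et al. (2026) apply the pigeonhole principle to rotary phases to show that near-maximal logits recur. Lee (2026) relates Diophantine properties of the frequencies to how well short inputs test a transformer. These works address different questions from the amplitude comparison (3).

**Inherited tools.** The approximate period is Dirichlet's. Summing over successive returns to a set is a familiar device, as in the recurrence theorem of Kac (1947). Lemma 6 is the classical norm argument going back to Perron (1921), and the source paper proves a sharper Euclidean version. The particular algebraic vector appears in Dick et al. (2025). Geometric frequencies are the usual rotary choice (Su et al., 2021).

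## 5 Discussion and Limitations

Inequality (8) says more than Theorem 1 requires. The single address $r=0$ already defeats every frozen $m$-block spectrum. Moreover, the right side does not involve $\theta$. Hence for each $m$ and $C$ there is one horizon by which every $m$-block spectrum has violated $C$-competitiveness. The source paper's argument gives an onset that depends on the spectrum. The failing length within our horizon may still depend on $\theta$, so (8) does not address a spectrum designed for one length only.

We do not reprove the source paper's other results. These include its sharp benchmark orders, its sharper boundary exponent $2/m$ for badly approximable spectra, and its stability theorem. Theorem 1 asks only that $C_m$ be finite, and we chose the simplest estimate. The optional Appendix D also recovers the source paper's quadratic dependence of $C_m$ on $m$.

## AI Use Statement

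An AI system produced the proofs and the text. The proofs rely on no numerical experiments and have not been checked by a proof assistant.

## References

Anonymous. The Price of Reliable Rotary Retrieval: Task Geometry, Shared Spectra, and Minimal Adaptation. Submission to ICLR 2027, 2026.

Josef Dick, Takashi Goda, Gerhard Larcher, Friedrich Pillichshammer, and Kosuke Suzuki. On the Quasi-uniformity Properties of Quasi-Monte Carlo Point Sets and Sequences – Part I: Lattices and Kronecker Sequences. *arXiv:2502.06202*, 2025.

Guancheng Du, Luotian Huang, Shaowen Wang, Si Li, and Kaifeng Lyu. WavePrune: One Period Is Often Enough for RoPE. *arXiv:2610.06963*, 2026.

Mark Kac. On the Notion of Recurrence in Discrete Stochastic Processes. *Bulletin of the American Mathematical Society*, 53:1002–1010, 1947.

Byeongchan Lee. Testing Rates for Rotary Transformers. *arXiv:2612.44736*, 2026.

Oskar Perron. Über diophantische Approximationen. *Mathematische Annalen*, 83:77–84, 1921.

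Jianlin Su, Yu Lu, Shengfeng Pan, Ahmed Murtadha, Bo Wen, and Yunfeng Liu. RoFormer: Enhanced Transformer with Rotary Position Embedding. *arXiv:2104.09864*, 2021.

## A Cost Accounting and the Telescoping Inequality

### A.1 Queries and keys

Identify each rotation plane with $\mathbb C$. A query at position $N$ gives the key at position $r+t$ the score

$$s(t)=d_{\rm head}^{-1/2}\operatorname{Re}\sum_j\overline{Q_j}K_j\,e^{2\pi\mathrm i\theta_j(r+t-N)}.$$

This has the form (1), with block amplitudes $|Q_j||K_j|/\sqrt{d_{\rm head}}$. Cauchy–Schwarz gives $A_{\rm coeff}\le A_{\rm QK}$. The choice

$$K_j=1,\qquad Q_j=\frac{A\sqrt{d_{\rm head}}}{k}\,e^{2\pi\mathrm i\theta_j(r-N)}$$

produces $s(t)=(A/k)\sum_j\cos(2\pi\theta_jt)$ with $A_{\rm QK}=A$.

For both constructions below, we use two consequences of the concavity of sine:

$$\sin(\pi u/2)\ge u\quad(0\le u\le1),\qquad 1-\cos(2\pi y)\ge8y^2\quad(|y|\le\tfrac12).\tag{10}$$

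### A.2 Summing gaps along a chain

**Lemma 5** (Telescoping). *Let a score with spectrum $\theta\in\mathbb R^m$ and coefficient amplitude $A$ succeed on $F_L$. Let $M\ge1$ and $\varepsilon>0$. Suppose integers $t_0<\dots<t_M\le t_0+L$ and vectors $x_i\equiv t_i\theta$ satisfy*

$$|x_i-x_{i-1}|\le\varepsilon\quad(1\le i\le M),\qquad|x_M-x_0|\le M\varepsilon^2.$$

*Then $A\ge h/(27\varepsilon^2)$.*

*Proof.* The function $u\mapsto a_j\cos2\pi u+b_j\sin2\pi u$ has period one and derivative $2\pi b_j$ at zero. Its second derivative is at most $4\pi^2(a_j^2+b_j^2)^{1/2}$ in absolute value. Since $t_i-t_{i-1}\in F_L$ and $(t_i-t_{i-1})\theta\equiv x_i-x_{i-1}$, Taylor's theorem gives

$$h\le s(0)-s(t_i-t_{i-1})\le-2\pi\,b\cdot(x_i-x_{i-1})+2\pi^2A\varepsilon^2.$$

Sum over $i$ and use $\sum_j|b_j|\le A$ to obtain (6). Hence $h\le(2\pi+2\pi^2)A\varepsilon^2\le27A\varepsilon^2$. □

## B Proof of the Oracle Bounds

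### B.1 The open chain: proof of (4)

Let an $m$-block score of amplitude $A$ succeed on $\mathcal C_{n,r}$, and put $L=\max\{r,n-1-r\}\ge1$. After replacing $s(t)$ by $s(-t)$ if necessary, the score succeeds on $F_L$.

Let $G=\lfloor L^{1/(m+1)}\rfloor$. Since $L+1>G\cdot G^m$, there are times $t_0<\dots<t_G$ in $\{0,\dots,L\}$ whose phases lie in one cube of the $G$-grid. Lemma 5 applies with $M=G$ and $\varepsilon=1/G$, so $A\ge G^2h/27$.

Finally, $n/2\le L+1\le(G+1)^{m+1}\le(2G)^{m+1}$. Thus $n^{2/(m+1)}\le8G^2$, and (4) follows. □

### B.2 Geometric frequencies: proof of (5)

Put $B=\lceil L^{1/(m+1)}\rceil\le2L^{1/(m+1)}$ and $\lambda=B^2(h+\log L)$. Consider the $m$-block score

$$s(t)=\lambda\Big[\sum_{j=1}^{m-1}\cos\frac{2\pi t}{B^j}-\sin\frac{\pi t}{2B^{m+1}}\Big].$$

For $1\le t\le L\le B^{m+1}$, every block contributes a nonnegative amount to $s(0)-s(t)$. By (10), some block contributes at least $\lambda/B^2$:

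- If $B^{m-1}$ divides $t$, the sine contributes at least $\lambda t/B^{m+1}\ge\lambda/B^2$.
- Otherwise, take the least $j$ with $B^j\nmid t$, so that $1\le j\le m-1$. Then $t/B^j$ is a multiple of $1/B$ but not an integer, and block $j$ contributes at least $8\lambda/B^2$.

Therefore $Z_{F_L}\le Le^{-\lambda/B^2}=e^{-h}$. The amplitude is $m\lambda$, which proves (5). □

## C Frozen Spectra: Closure, Separation, and Rounding

### C.1 The closed chain: proof of Proposition 3

Two of the times $0,\dots,D^m$ have phases in the same cube of the $D$-grid. Subtracting them gives an integer $1\le L\le D^m$ and a vector $v\equiv L\theta$ with $|v|\le1/D$. Set

$$X=(LD)^{1/(m+2)},\qquad G=\lfloor X\rfloor.$$

Then $1\le X\le D$ and $X/2\le G\le X$.

Among the times $0,\dots,L-1$, let $t_0<\dots<t_{M-1}$ be the visits to a most visited cube of the $G$-grid. Let $x_0,\dots,x_{M-1}$ be their phases. Their number satisfies

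$$M\ge L/G^m\ge L/X^m=X^2/D.$$

Close the chain by setting $t_M=t_0+L>t_{M-1}$ and $x_M=x_0+v\equiv t_M\theta$. Every step, including the last, satisfies

$$|x_i-x_{i-1}|\le\frac1G+\frac1D\le\frac3X.$$

The endpoints satisfy $|x_M-x_0|\le1/D\le M/X^2$. Lemma 5 with $\varepsilon=3/X$ now shows that every score with spectrum $\theta$ that succeeds on $F_L$ has amplitude at least $X^2h/243$. □

### C.2 Separation of the algebraic phases

**Lemma 6** (Classical norm bound). *Let $\alpha=2^{1/(k+1)}$ and $\theta=(\alpha,\dots,\alpha^k)$. If $q\ge1$ is an integer and $v\equiv q\theta$, then $|v|\ge q^{-1/k}/(12k)$.*

*Proof.* We may assume $|v|\le1/2$. The polynomial

$$P(x)=q\sum_{j=0}^k\alpha^jx^{k-j}-\sum_{j=1}^kv_jx^{k-j}$$

has integer coefficients and degree $k$. Let $\beta$ range over the complex roots of $x^{k+1}-2$. The product $\prod_\beta P(\beta)$ is an integer, being a symmetric integer polynomial in these roots. It is nonzero because $x^{k+1}-2$ is irreducible by Eisenstein's criterion.

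For $\beta\ne\alpha$, the first sum in $P(\beta)$ equals $(\alpha^{k+1}-\beta^{k+1})/(\alpha-\beta)=0$. Since $|\beta|^{k-j}\le2$, this gives $|P(\beta)|\le2k|v|$. Also $|P(\alpha)|\le2(k+1)q+k\le6^kq$. Multiplying these bounds gives $1\le q\,(12k|v|)^k$. □

### C.3 Rounding: proof of Proposition 4

Put $\delta=n^{-1/k}/(12k)$, so that the amplitude in (9) satisfies $2A\delta^2/k=h+\log(4k)$. For $t\in\mathcal C_{n,r}\cup\{0\}$, choose $y_t\equiv t\theta$ in $[-\frac12,\frac12)^k$. Round each coordinate of $y_t/\delta$ to a nearest integer, obtaining $z_t\in\mathbb Z^k$.

Distinct times in this set differ by less than $n$, so Lemma 6 gives $|y_t-y_{t'}|>\delta$. The vectors $z_t$ are therefore distinct, and only $z_0$ is zero. Each coordinate satisfies $|y_{t,j}|\ge\delta|z_{t,j}|/2$. By (10),

$$s(0)-s(t)\ge\frac{8A}k\sum_jy_{t,j}^2\ge\frac{2A\delta^2}k\sum_jz_{t,j}^2\ge\big(h+\log(4k)\big)\|z_t\|_1.$$

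At most $(2k)^\ell$ integer vectors have $\|z\|_1=\ell$, since each is a sum of $\ell$ signed coordinate vectors. Hence

$$Z_{\mathcal C_{n,r}}\le\sum_{\ell\ge1}(2k)^\ell\Big(\frac{e^{-h}}{4k}\Big)^\ell\le e^{-h}\sum_{\ell\ge1}2^{-\ell}=e^{-h}.\qquad\square$$

This completes the proof of Theorem 1.

## D An Optional Quadratic Constant

The source paper obtains $C_m=2^{20}(m+1)^2$. Two changes to Appendix C give $2^{17}(m+1)^2$. Neither is needed for Theorem 1. Let $k=m+1\ge2$.

**Euclidean separation.** This refinement follows the source paper's Lemma 9. In the proof of Lemma 6, orthogonality of the roots of unity gives

$$\sum_\beta\Big|\sum_{j=1}^kv_j\beta^{k-j}\Big|^2\le4(k+1)\|v\|_2^2\le 9k\|v\|_2^2.$$

By the arithmetic–geometric mean inequality, $\prod_{\beta\ne\alpha}|P(\beta)|\le(3\|v\|_2)^k$. Thus $\|v\|_2\ge q^{-1/k}/18$.

**Summing the leakage.** Now put $\delta=n^{-1/k}/18$, use the amplitude $A=k(h+k)/\delta^2$ in (9), and let $\lambda=8A/k$. By (10), $s(0)-s(t)\ge\lambda\|y_t\|_2^2$.

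Let $\mu$ be the probability measure on $\mathbb R^k$ with density proportional to $e^{-\lambda\|u\|_2^2}$. Let $U$ be the open Euclidean ball of radius $\delta/2$ about zero. Symmetry of $U$ gives the standard Gaussian shift bound

$$\mu(y+U)=e^{-\lambda\|y\|_2^2}\int_U\cosh(2\lambda\,y\cdot u)\,d\mu(u)\ge e^{-\lambda\|y\|_2^2}\mu(U).$$

The balls $y_t+U$, including the one at $t=0$, are disjoint. Hence $(1+Z_{\mathcal C_{n,r}})\,\mu(U)\le1$.

Since $\int e^{\lambda\|u\|_2^2/2}\,d\mu=2^{k/2}$, Markov's inequality gives

$$p:=1-\mu(U)\le2^{k/2}e^{-\lambda\delta^2/8}=2^{k/2}e^{-h-k}\le e^{-h}/2.$$

Therefore $Z_{\mathcal C_{n,r}}\le p/(1-p)\le e^{-h}$. Comparing $A=324k(h+k)n^{2/k}$ with (4), we may take $C_m=216\cdot324\,k(k+1)\le2^{17}(m+1)^2$. □
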